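# SHORT PROOFS OF THE GENERALIZATION AND INTERPOLATION THEOREMS FOR DEEP PHYSICAL MODELS TRAINED ON TRAJECTORY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we simplify the proofs of the main results of *Generalization Error Analysis of Deep Physical Models with Latent Variables Trained on Trajectory Data*, cited below as [G]. Its covering number theorem, after a necessary correction of misprints, follows from one estimate along one orbit, with a smaller constant. Its Hamiltonian interpolation theorem follows by rescaling time, without symplectic geometry or a splitting method. We also examine the rate $O(1/\sqrt m)$ in the number $m$ of orbits, which [G] asserts after the covering number theorem. This rate is false under the assumptions given there, and we prove it directly when the biases are bounded. The only result used without proof is McDiarmid's inequality.

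## 1 INTRODUCTION

Deep physical models learn an equation of motion from observations. Many of them, beginning with Hamiltonian neural networks (Greydanus et al., 2019), are built on the equation

$$\frac{\mathrm dz}{\mathrm dt}=\begin{pmatrix}O&I\\-I&O\end{pmatrix}\nabla H(z).\tag{1}$$

When the observations are images, an autoencoder supplies the state $z$. The data then come in orbits, and only the first frame of each orbit is random.

The paper [G] gives two theorems for this setting. Its Theorem 4.6 bounds a covering number of the model by that of the initial data. Its Theorem 4.9 says that a well-trained latent map is close to the time-one map of a Hamiltonian system. The contributions of the present paper are the following (see Table 1).

- **Covering number.** We prove Theorem 4.6 of [G] by a single Lipschitz estimate. The printed constant repeats the decoder factor where the argument in [G] produces an encoder factor. We prove the corrected statement and show that the printed one is false.
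- **Generalization error.** We prove the rate $O(1/\sqrt m)$ without covering numbers. This is the only place where we add a hypothesis, namely bounded biases, and a counterexample shows that it cannot simply be omitted.
- **Hamiltonian interpolation.** We prove Theorem 4.9 of [G] with an explicit Hamiltonian, implied constant $1$ and a smaller failure probability. The network need not be symplectic or analytic.

Table 1: Ingredients of the proofs.

| Result | [G] | This paper |
|---|---|---|
| Covering number | Four successive covering estimates on product spaces | One inequality along one orbit |
| Rate in $m$ | Covering theorem, volume bound, Dudley's chaining bound | One comparison of suprema |
| Interpolation | Quoted Rademacher bound, Benettin–Giorgilli theorem, splitting error analysis | McDiarmid's inequality, rescaling of time |

## 2 RELATED WORK

The closest work is [G], and we know of no other proof of its theorems. Its covering argument follows Chen et al. (2022), who treat Hamiltonian neural networks with independent data. Its interpolation argument relies on Benettin & Giorgilli (1994) and on splitting methods (Hairer et al., 2006). Trajectory data have also been analyzed for linear models (Tu et al., 2022) and for kernel estimators of Hamiltonians (Hu et al., 2026).

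The general techniques below are not new. Our covering proof rests on the same principle as that of [G], that Lipschitz maps carry covers to covers, but applies it only once. The combination of symmetrization and McDiarmid's inequality is standard (Bartlett & Mendelson, 2002). Bounds of the form of Theorem 4.5(b) are known through entropy integrals; see Long & Sedghi (2020). We use instead the replacement argument of Maurer (2016), which extends that of Meir & Zhang (2003), and write it out in parameter space. Theorem 4.5(c) uses the partition idea of Xu & Mannor (2012).

## 3 BRIEF INTRODUCTION OF THE MODEL AND SUMMARY OF THE TOOLS

### 3.1 Deep physical model with latent variables

We write $m=m_{\rm orbit}$ for the number of orbits and $T=m_{\rm step}$ for their length. The Euclidean norm is $|\cdot|$. As in [G], a product space carries the sum $\|\cdot\|$ of the norms of its factors.

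The model consists of an encoder $f_\theta:\mathbb R^{n_d}\to\mathbb R^{n_h}$, a decoder $g_\theta:\mathbb R^{n_h}\to\mathbb R^{n_d}$ and a latent map $h_\theta:\mathbb R^{n_h}\to\mathbb R^{n_h}$. They have the form $u\mapsto\sigma_\bullet(A_\bullet u+b_\bullet)$, with $\bullet={\rm enc},{\rm dec},{\rm symp}$ respectively. The vector $\theta\in\Theta\subset\mathbb R^p$ lists all weights and biases.

Let $\psi:\mathbb R^{n_d}\to\mathbb R^{n_d}$ send each frame to the next. The loss of the orbit starting at $x$ is

$$\ell_\theta(x)=\mathcal L\big(F_\theta(x),F_\theta(\psi x),\dots,F_\theta(\psi^{T-1}x)\big),$$

where

$$F_\theta(x)=\big(x,\ f_\theta(x),\ g_\theta(f_\theta(x)),\ h_\theta(f_\theta(x))\big).$$

Here $\mathcal L=\mathcal L_1+\mathcal L_2$, with both terms nonnegative. With $x^{(n)}=\psi^{n-1}x$, the terms used in [G] are

$$\mathcal L_1=\frac1T\sum_{n=1}^{T-1}l_1\big(g_\theta(f_\theta(x^{(n)}))-x^{(n+1)}\big),\qquad
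\mathcal L_2=\frac1T\sum_{n=1}^{T-1}l_2\big(h_\theta(f_\theta(x^{(n)}))-f_\theta(x^{(n+1)})\big).\tag{2}$$

### 3.2 Tools for generalization error bounds

**Definition 3.1** *The covering number $N(r,V)$ is the least number of open balls of radius $r$ whose union contains $V$.*

**Definition 3.2** *Given initial frames $x_1,\dots,x_m$ and independent uniform signs $s_1,\dots,s_m$, the training loss and the Rademacher complexity are*

$$\widehat L(\theta)=\frac1m\sum_j\ell_\theta(x_j),\qquad \mathcal R_m=\frac1m\,\mathbb E_s\sup_{\theta\in\Theta}\sum_js_j\ell_\theta(x_j).$$

**Lemma 3.3 (McDiarmid, 1989)** *Let $W$ be a measurable function of $m$ independent random variables. Suppose that changing one variable changes $W$ by at most $d$. Then $\mathbb P(W>\mathbb EW+\varepsilon)\le\exp(-2\varepsilon^2/(md^2))$ for every $\varepsilon>0$.*

## 4 MAIN RESULTS

### 4.1 Generalization error analysis for trajectory data

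**Assumption 4.1** *The initial frames $x_1,\dots,x_m$ are i.i.d. with law $D$. The map $\psi$ is $\rho_\psi$-Lipschitz. Almost surely, all frames lie in a compact set $B$.*

**Assumption 4.2** *Each $\sigma_\bullet$ is $\rho_\bullet$-Lipschitz, and each $A_\bullet$ has operator norm at most $c_\bullet$. The corresponding network is therefore Lipschitz with constant $\kappa_\bullet=c_\bullet\rho_\bullet$.*

**Assumption 4.3** *The function $\mathcal L$ is $\rho_{\mathcal L}$-Lipschitz, with $\rho_{\mathcal L}>0$.*

These are contained in Assumptions 4.1–4.5 of [G], once two slips of notation are repaired. There, $A_{\rm symp}$ is printed in all three matrix bounds, and $g(x),h(x)$ are written for $g(f(x)),h(f(x))$.

The set covered in Appendix A.1 of [G] consists of the loss values of a fixed model as the initial data vary:

$$V_\theta=\{(\ell_\theta(y_1),\dots,\ell_\theta(y_m)):y\in B^m\}.$$

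**Theorem 4.4 (Theorem 4.6 of [G])** *Under Assumptions 4.1–4.3, for all $\theta\in\Theta$ and $r>0$,*

$$N(r,V_\theta)\le N(r/K,B^m),\qquad K=\rho_{\mathcal L}\big(1+\kappa_{\rm enc}(1+\kappa_{\rm dec}+\kappa_{\rm symp})\big)\sum_{n=0}^{T-1}\rho_\psi^n.$$

*The same bound holds if each vector of losses is replaced by its average.*

The proof is in Appendix A.1. The bound remains true when $K$ is increased, and

$$K\le\rho_{\mathcal L}(1+\kappa_{\rm enc})(1+\kappa_{\rm dec}+\kappa_{\rm symp})\,T\max\{1,\rho_\psi^T\}.$$

The right-hand side is the product of the four constants derived in [G]. The final formula of [G] misprints $1+\kappa_{\rm enc}$ as a second copy of $1+\kappa_{\rm dec}+\kappa_{\rm symp}$. Theorem 4.4 implies that version too when $\kappa_{\rm enc}\le\kappa_{\rm dec}+\kappa_{\rm symp}$, but in general it is false (Example 1 in Appendix A.3).

From its covering bound, [G] infers that $\mathcal R_m=O(1/\sqrt m)$. This step is not valid, because $V_\theta$ varies the data while $\mathcal R_m$ varies the model. Nor does the covering bound survive if it is reread with fixed data and varying models (Example 2). The next theorem supplies the generalization bounds.

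Let $c>0$ satisfy $|\ell_\theta(x)-\ell_\theta(y)|\le c$ for all $\theta\in\Theta$ and $x,y\in B$. If the loss takes values in $[0,c]$, as in Lemma 3.3 of [G], that $c$ will do. By (3) below, so will any positive $c\ge K\operatorname{diam}B$.

**Theorem 4.5** *Suppose that Assumptions 4.1–4.3 hold.*

*(a) For every $\varepsilon>0$, with probability at least $1-\exp(-2m\varepsilon^2/(9c^2))$,*

$$\mathbb E_D\ell_\theta\le\widehat L(\theta)+2\mathcal R_m+\varepsilon\qquad\text{for all }\theta\in\Theta.$$

*(b) If the biases are also bounded, so that $|\theta|\le M$ on $\Theta$, then*

$$\mathcal R_m\le\Lambda M\sqrt{\frac{\pi p}{2m}},\qquad \Lambda=\rho_{\mathcal L}T\rho\beta\,(3+\kappa_{\rm dec}+\kappa_{\rm symp}).$$

*Here $\rho=\max\{\rho_{\rm enc},\rho_{\rm dec},\rho_{\rm symp}\}$ and $\beta=1+\sup_{x\in B,\theta\in\Theta}\max\{|x|,|f_\theta(x)|\}<\infty$.*

*(c) If the biases are arbitrary and $\mathcal L$ takes values in $[0,c]$, then $\mathcal R_m\le Kr+c\sqrt{N(r,B)/m}$ for all $r>0$. In particular, $\mathcal R_m=O(m^{-1/(n_d+2)})$.*

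The proof is in Appendix A.1. For the loss (2) with $\rho_l$-Lipschitz $l_1$ and $l_2$, one may take $\rho_{\mathcal L}=\rho_l/T$. The bound in (b) then involves neither $T$ nor $\rho_\psi$. Example 3 shows that its rate can fail for unrestricted biases.

### 4.2 Hamiltonian interpolation

Let $\varphi$ be the time-$\Delta t$ map of the latent equation (1), defined on the latent domain $\Omega\subset\mathbb R^{n_h}$. The step $\Delta t$ may be large.

**Assumption 4.6** *The map $\varphi$ is invertible, and the trained model satisfies $\|h_\theta\circ\varphi^{-1}-\mathrm{Id}\|_\infty\le c_{l_2}\mathbb E_D[\mathcal L_2]$ on $\varphi(\Omega)$, with a fixed constant $c_{l_2}>0$.*

This is Assumption 4.8 of [G], in the uniform norm by which [G] justifies it. Appendix A.2 also treats operator norms.

**Theorem 4.7 (Theorem 4.9 of [G])** *Suppose that Assumptions 4.1–4.3 and 4.6 hold. For $\varepsilon_2>0$, put*

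$$\delta=\exp\Big(-\frac{2m\varepsilon_2^2}{9c^2c_{l_2}^2}\Big)\in(0,1).$$

*With probability at least $1-\delta$, whenever $\widehat L(\theta)\le\varepsilon_1$, the time-one map $\widehat\varphi$ of the Hamiltonian $\widehat H=\Delta t\,H$ satisfies*

$$\|h_\theta-\widehat\varphi\|_\infty\le c_{l_2}(\varepsilon_1+2\mathcal R_m)+\varepsilon_2.$$

The proof is in Appendix A.2. The construction in [G] also starts from the unknown true flow, and then corrects it by a second Hamiltonian flow. Its final error bound, however, has the same order as the correction itself. The correction can therefore be left out.

## 5 CONCLUSION

The covering number theorem of [G] reduces to the Lipschitz continuity of the loss of one orbit, and the interpolation theorem is witnessed by the true Hamiltonian with time rescaled. Both hold under fewer assumptions and with better constants than in [G]. The rate $O(1/\sqrt m)$ is a separate statement. It requires some additional hypothesis, and for bounded biases it has a short proof without covers.

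## REFERENCES

[G] *Generalization error analysis of deep physical models with latent variables trained on trajectory data.* Manuscript.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3:463–482, 2002.

G. Benettin and A. Giorgilli. On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms. *J. Stat. Phys.*, 74:1117–1143, 1994.

Y. Chen, T. Matsubara and T. Yaguchi. KAM theory meets statistical learning theory: Hamiltonian neural networks with non-zero training loss. *AAAI*, 2022. arXiv:2102.11923.

S. Greydanus, M. Dzamba and J. Yosinski. Hamiltonian neural networks. *NeurIPS*, 2019.

E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration.* Springer, 2006.

J. Hu, D. Martín de Diego, J.-P. Ortega and M. Vaquero. Learning Hamiltonians from trajectory data with kernel methods. arXiv:2610.17835, 2026.

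P. M. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. *ICLR*, 2020. arXiv:1905.12600.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016. arXiv:1605.00251.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 148–188, 1989.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.

H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 86:391–423, 2012.

## APPENDIX: PROOFS OF THE THEOREMS

### A.1 Proofs of the covering number and generalization error bounds

**Proof of Theorem 4.4.** The four components of $F_\theta$ have Lipschitz constants $1$, $\kappa_{\rm enc}$, $\kappa_{\rm enc}\kappa_{\rm dec}$ and $\kappa_{\rm enc}\kappa_{\rm symp}$, and $\psi^n$ has Lipschitz constant $\rho_\psi^n$. Hence, for all $x,y\in\mathbb R^{n_d}$,

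$$|\ell_\theta(x)-\ell_\theta(y)|\le\rho_{\mathcal L}\sum_{n=0}^{T-1}\|F_\theta(\psi^nx)-F_\theta(\psi^ny)\|\le K|x-y|.\tag{3}$$

Applying $\ell_\theta$ in each coordinate is therefore a $K$-Lipschitz map. It sends the centers of any $(r/K)$-cover of $B^m$ to the centers of an $r$-cover of $V_\theta$. Averaging the coordinates does not increase distances. ∎

**Proof of Theorem 4.5(a).** Each $\ell_\theta$ varies by at most $c$ on $B$. So if these functions are not uniformly bounded on $B$, then $\mathcal R_m=\infty$ and there is nothing to prove. Otherwise, put $Z=\sup_\theta(\mathbb E_D\ell_\theta-\widehat L(\theta))$. By continuity in $\theta$, all suprema may be taken over a countable set, so they are measurable.

Let $(x_j')$ be an independent copy of the sample. Exchanging $x_j$ and $x'_j$ preserves the joint law, so

$$\mathbb EZ\le\frac1m\mathbb E\sup_\theta\sum_j\big(\ell_\theta(x'_j)-\ell_\theta(x_j)\big)
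=\frac1m\mathbb E\sup_\theta\sum_js_j\big(\ell_\theta(x'_j)-\ell_\theta(x_j)\big)\le2\,\mathbb E\mathcal R_m.\tag{4}$$

Thus $W=Z-2\mathcal R_m$ has $\mathbb EW\le0$. Changing one $x_j$ changes each of $Z$ and $\mathcal R_m$ by at most $c/m$. Apply Lemma 3.3 with $d=3c/m$. ∎

**Proof of Theorem 4.5(b).** Each of the three networks satisfies

$$|\sigma_\bullet(A_\bullet u+b_\bullet)-\sigma_\bullet(A'_\bullet u'+b'_\bullet)|\le\rho(1+|u|)\,|\theta-\theta'|+\kappa_\bullet|u-u'|.$$

Use this for the encoder and then for the other two networks. For $x\in B$ it gives

$$\|F_\theta(x)-F_{\theta'}(x)\|\le\rho\beta(3+\kappa_{\rm dec}+\kappa_{\rm symp})|\theta-\theta'|.$$

Hence each function $v_j(\theta)=\ell_\theta(x_j)$ is $\Lambda$-Lipschitz.

We now follow Maurer (2016). Let $\xi_1,\dots,\xi_m$ be independent centered Gaussian vectors in $\mathbb R^p$ with covariance $\frac\pi2\Lambda^2I$, independent of the signs. Then $\mathbb E|\langle\xi_j,w\rangle|=\Lambda|w|$ for every $w$. For any bounded function $U$ on $\Theta$,

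$$\begin{aligned}
2\,\mathbb E_{s_j}\sup_\theta\,[U(\theta)+s_jv_j(\theta)]
&=\sup_{\theta,\theta'}\,[U(\theta)+U(\theta')+v_j(\theta)-v_j(\theta')]\\
&\le\mathbb E_{\xi_j}\sup_{\theta,\theta'}\,[U(\theta)+U(\theta')+|\langle\xi_j,\theta-\theta'\rangle|]\\
&=2\,\mathbb E_{\xi_j}\sup_\theta\,[U(\theta)+\langle\xi_j,\theta\rangle].
\end{aligned}$$

In the last step, the absolute value can be dropped by symmetry in $\theta$ and $\theta'$, and $-\xi_j$ has the same law as $\xi_j$.

For $j=1,\dots,m$ in turn, condition on the other variables, let $U$ be the sum of the other terms, and replace $s_jv_j(\theta)$ by $\langle\xi_j,\theta\rangle$. This yields

$$m\mathcal R_m\le\mathbb E\sup_\theta\Big\langle\sum_j\xi_j,\theta\Big\rangle\le M\Big(\mathbb E\Big|\sum_j\xi_j\Big|^2\Big)^{1/2}=\Lambda M\sqrt{\pi pm/2}.\qquad∎$$

**Proof of Theorem 4.5(c).** Take an $r$-cover of $B$ by $N=N(r,B)$ balls, and move each $x_j$ to the center of a ball containing it. By (3), this changes $\mathcal R_m$ by at most $Kr$. If $J_i$ is the set of indices moved to the $i$th center, then

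$$\mathcal R_m\le Kr+\frac cm\sum_{i=1}^N\mathbb E\Big|\sum_{j\in J_i}s_j\Big|\le Kr+\frac cm\sum_{i=1}^N\sqrt{|J_i|}\le Kr+c\sqrt{N/m}.$$

Since $N=O(r^{-n_d})$ as $r\to0$, the choice $r=m^{-1/(n_d+2)}$ gives the stated rate. ∎

### A.2 Proof of the Hamiltonian interpolation

**Proof of Theorem 4.7.** If $z(t)$ solves (1), then $z(t\Delta t)$ solves it with $\Delta t\,H$ in place of $H$. Hence $\widehat\varphi=\varphi$. Substituting $w=\varphi(z)$ and using $\mathcal L_2\le\mathcal L$, we obtain

$$\sup_{z\in\Omega}|h_\theta(z)-\widehat\varphi(z)|=\sup_{w\in\varphi(\Omega)}|h_\theta(\varphi^{-1}(w))-w|\le c_{l_2}\mathbb E_D\ell_\theta.$$

Now apply Theorem 4.5(a) with $\varepsilon=\varepsilon_2/c_{l_2}$. ∎

If Assumption 4.6 is instead stated in an operator norm that is submultiplicative under composition, use $h_\theta-\varphi=(h_\theta\circ\varphi^{-1}-\mathrm{Id})\circ\varphi$. The bound is then multiplied by $\|\varphi\|$, a factor that the implied constant in [G] also contains.

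### A.3 Counterexamples

These examples justify the corrections in Section 4.1 and are not used in the proofs. In all of them, $n_d=n_h$, $T=2$, $H=0$ and $c_{\rm dec}=c_{\rm symp}=2$. The maps $\psi$ and $h_\theta$ and the activations are the identity. We use the loss (2) with a $1$-Lipschitz $l_1$ and with $l_2=\min\{1,|\cdot|\}$. The assumptions of [G] then hold with $\rho_{\mathcal L}=1/2$, and

$$\ell_\theta(x)=\tfrac12\,l_1\big(g_\theta(f_\theta(x))-x\big).$$

**Example 1 (the printed constant).** Take $n_d=2$, $m=1$, $B=\{0,e_1\}$, $l_1=|\cdot|$, $f_\theta=201\,\mathrm{Id}$, $c_{\rm enc}=202$ and $g_\theta=\mathrm{Id}$. Then $V_\theta=\{0,100\}$, and the printed constant is $\frac12\cdot5^2\cdot2=25$. But $N(30,V_\theta)=2$, whereas $N(30/25,B)=1$.

**Example 2 (varying the model).** Take $n_d=2$, $m=1$, $B=\{0\}$, $l_1=|\cdot|$, $f_\theta=\mathrm{Id}$ and $g_\theta\equiv b$ with $|b|\le1$. The losses fill $[0,1/2]$, although every covering number of $B$ equals $1$. So the covering bound fails for varying models, whatever the constant.

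**Example 3 (unbounded biases).** Let $n_d=4$, and let $D$ be uniform on $B=[0,1]^4$. Choose a sequence $(u_k)$ that is uniformly dense among the $1$-Lipschitz functions $B\to[0,1]$, and set

$$l_1(3ke_1-x)=u_k(x)\qquad(x\in B,\ k\ge1).$$

The cubes $3ke_1-B$ are at distance at least $2$ from each other, so $l_1$ is $1$-Lipschitz on their union $Q$. McShane's formula $y\mapsto\min\{1,\inf_{q\in Q}(l_1(q)+|y-q|)\}$ extends it to a $1$-Lipschitz function $\mathbb R^4\to[0,1]$. The model with $f_\theta=\mathrm{Id}$ and $g_\theta\equiv3ke_1$ has loss $u_k/2$.

Given any sample, let $u(x)=\min\{1,\min_j|x-x_j|\}$ and $r=m^{-1/4}/4$. The function $u$ is a uniform limit of functions $u_k$ and vanishes on the sample. It is at least $r$ outside a set of volume at most $m(2r)^4=1/16$. Hence $Z\ge15r/32$, and (4) gives

$$\mathbb E\mathcal R_m\ge\frac{15}{256}\,m^{-1/4}.$$

Thus the assumptions of [G] do not imply the rate $O(1/\sqrt m)$, even for a bounded loss.
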